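\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fX}{\mathfrak{X}}

\begin{document}

\title{The shape gradient of the coupled complex boundary method for a Stokes free surface problem: Lipschitz domains and the sharp regularity for the Hadamard form}
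\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost functional of the coupled complex boundary method for a Stokes free surface problem is considered in two and three dimensions, with forces in $H^1$. Rabago and Notsu computed its shape derivative for domains and deformations of class $C^{1,1}$. Here the functional is shown to be Fr\'echet differentiable under Lipschitz deformations when the domain is only Lipschitz, and the derivative is written as a boundary integral containing no curvature. The regularity needed for the Hadamard form is then determined exactly. The derivative has an integrable density for all data if and only if the Lipschitz free boundary is of class $W^{2,1}$. It is a measure for all data if and only if the second derivatives of the boundary are measures. For necessity it is enough to consider smooth, compactly supported forces and two values of the viscosity. As a consequence, at a polygon or polyhedron, and for all viscosities but at most one, there are smooth forces for which the derivative has no $H^1$ Sobolev gradient.
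\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A stationary free surface of a viscous fluid can be computed by deforming a trial domain so as to decrease a cost functional. The deformation is usually built from a boundary expression for the derivative of the cost. For one such functional, we determine on which domains these expressions are valid.

\textit{Main problem.} Let $d\in\{2,3\}$. A fluid occupies $\Omega=B\setminus\overline A\subset\R^d$. It is bounded by a solid wall $\Gamma=\partial A$ and a free surface $\Sigma=\partial B$ with outward unit normal $n$. Given a viscosity $\alpha>0$, a force $f$ and a wall velocity $g$, one seeks $\Sigma$ such that
\begin{equation}\label{eq:FSP}
\left\{
\begin{aligned}
-\alpha\Delta u+\nabla p=f,\quad \dive u&=0&&\text{in }\Omega,\\
u&=g&&\text{on }\Gamma,\\
\alpha\partial_nu-pn=0,\quad u\cdot n&=0&&\text{on }\Sigma
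\end{aligned}
\right.
\end{equation}
has a solution. Rabago and Notsu \cite{RN} treat \eqref{eq:FSP} by the coupled complex boundary method (CCBM) of \cite{CGHZ}. They replace the two conditions on $\Sigma$ by
\begin{equation}\label{eq:robin}
\alpha\partial_nu-pn+i(u\cdot n)n=0\quad\text{on }\Sigma
\end{equation}
and minimize
\begin{equation}\label{eq:J}
J(\Omega)=\frac12\int_\Omega\big(|u_i|^2+p_i^2\big)\,dx,
\end{equation}
where $u_i$ and $p_i$ are the imaginary parts of the solution. Their main result \cite[Proposition 3.6]{RN} assumes $f\in H^1$ and $\Omega\in C^{1,1}$. It gives the Eulerian derivative $dJ(\Omega)[\theta]$ along a $C^{1,1}$ field $\theta$ as an integral over $\Sigma$. We ask how much of this regularity is needed for a boundary integral, and how much for the \emph{Hadamard form}
\begin{equation}\label{eq:hadamard}
dJ(\Omega)[\theta]=\int_\Sigma g_\Sigma\,\theta\cdot n\,d\sigma,\qquad g_\Sigma\in L^1(\Sigma).
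\end{equation}

\textit{Known approaches.} Shape derivatives of tracking and Kohn--Vogelius functionals for \eqref{eq:FSP} were computed in \cite{Kas,BPST}. After \cite{RN}, CCBM was applied to an obstacle in Stokes flow \cite{RAN} and to a scalar problem with an unknown Robin boundary \cite{ECAR}. The boundary formula in \cite{ECAR} again assumes $C^{1,1}$ domains and fields. This hypothesis gives $H^2$ states and bounded curvature, and both are used in the derivations.

For nonsmooth domains, differentiability by transport to a fixed domain is classical \cite[Chapter 5]{HP}. Laurain \cite{Lau} studied distributed expressions in tensor form and their reduction to the boundary on Lipschitz and polygonal domains. Lamboley and Pierre \cite{LP} proved a structure theorem for irregular sets, and their examples show that the derivative of the perimeter has point masses at corners. Some obstruction to \eqref{eq:hadamard} is therefore to be expected. We know of no earlier work that identifies it for \eqref{eq:J}, or that gives a boundary formula for $dJ$ below $C^{1,1}$.

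\textit{Strategy and novelty.} In place of $H^2$ regularity we use the nontangential estimates for the Stokes system in \cite{FKV,MW}. They show that $dJ$ is the sum of an integrable term and the first variation of an anisotropic area $\int_\Sigma n\cdot Mn\,d\sigma$. The matrix field $M$ is formed from the state and the adjoint.

The main work is to recover the regularity of $\Sigma$ from this first variation. Two difficulties arise. The integrand need not be elliptic, and $L^1$ is an endpoint for elliptic estimates. Moreover, $M$ cannot be prescribed, because the data are real and the adjoint is determined by the state. We handle the first difficulty by a quadratic commutator estimate of the kind used in \cite{CET}. For the second, we show that any degeneracy of the available matrices $M$ produces Sobolev vector fields tangent to $\Sigma$. These fields control the missing components of the curvature.

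\textit{Contributions to the literature.} For $d\in\{2,3\}$, Lipschitz $\Omega$ with connected free boundary, and real data $f\in H^1$, $g\in H^{1/2}$, we prove the following.
\begin{itemize}
\item The functional $J$ is continuously Fr\'echet differentiable under $W^{1,\infty}$ deformations, and $dJ$ is a boundary integral containing no curvature (Theorem \ref{thm:lip}).
\item If $\Sigma$ is also of class $W^{2,1}$, then \eqref{eq:hadamard} holds with an explicit density. If the second derivatives of $\Sigma$ are measures, then so is $dJ$ (Theorem \ref{thm:suff}).
\item Both conditions are necessary if the respective conclusion is to hold for all smooth forces and two distinct viscosities (Theorem \ref{thm:nec}).
\item At a polygon or polyhedron, for all viscosities but at most one, there are smooth forces for which $dJ$ is unbounded on $H^1$ (Corollary \ref{cor:poly}).
\end{itemize}

Section \ref{sec:setting} contains the formulation and the boundary regularity of the states. Section \ref{sec:derivative} computes the derivative, and Section \ref{sec:necessity} proves necessity. Section \ref{sec:conclusion} lists what remains open. Two lemmas that rely on layer potentials are proved in Appendix \ref{app}.

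\section{CCBM on Lipschitz domains}\label{sec:setting}

\subsection{The state and adjoint problems}

Throughout, $d\in\{2,3\}$, the sets $A$ and $B$ are bounded Lipschitz domains with $\overline A\subset B$, and $\Omega$ and $\Sigma$ are connected. The \emph{data} are $\alpha>0$, $f\in H^1(\R^d;\R^d)$ and $g\in H^{1/2}(\Gamma;\R^d)$. We put $\beta=1/\alpha$.

\textbf{Notations.} The subscripts $r$ and $i$ mark real and imaginary parts. The products ``$\cdot$'' and ``$:$'' are bilinear, without complex conjugation. We write
\[
(Du)_{jk}=\partial_ku_j,\quad u_n=u\cdot n,\quad u_\tau=u-u_nn,\quad a\odot b=\tfrac12(a\otimes b+b\otimes a).
\]
The real symmetric $d\times d$ matrices form the space $\Sym_d$. The functions in $L^m(\Sigma)$ with zero mean form $L^m_0$, and $\langle\cdot,\cdot\rangle$ is the integral pairing on $\Sigma$. Since $d\le3$, the trace maps $H^1(\Omega)$ boundedly into $L^4(\Sigma)$.

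A \emph{chart} consists of orthogonal coordinates $x=(y,x_d)$ and an open cylinder $\omega\times I_0$, with closure disjoint from $\overline A$, in which $\Omega=\{x_d<h(y)\}$. Here $\omega\subset\R^{d-1}$ is a ball, and $h$ is Lipschitz with range compactly contained in $I_0$. With $N=(-\nabla h,1)$ we have $n\,d\sigma=N\,dy$. Functions on $\Sigma$ are also viewed as functions of $y$. For a vector $X$ we write $X=(X',X_d)$.

\begin{definition}
The Lipschitz boundary $\Sigma$ is of class $W^{2,1}$ if it is covered by charts in which $D^2h\in L^1_{\rm loc}(\omega)$. It is of class $BH$ (bounded Hessian) if it is covered by charts in which $D^2h$ is a Radon measure.
\end{definition}

Let $V=\{\varphi\in H^1(\Omega;\mathbb C^d):\varphi|_\Gamma=0\}$ and $Q=L^2(\Omega;\mathbb C)$. Consider the symmetric bilinear form
\[
\cA(u,p;\varphi,\lambda)=\int_\Omega\big(\alpha Du:D\varphi-p\dive\varphi-\lambda\dive u\big)dx+i\int_\Sigma u_n\varphi_n\,d\sigma .
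\]
The state $(u,p)\in H^1(\Omega;\mathbb C^d)\times Q$, with $u|_\Gamma=g$, and the adjoint $(w,q)\in V\times Q$ are defined by
\begin{equation}\label{eq:weak}
\cA(u,p;\varphi,\lambda)=\int_\Omega f\cdot\varphi\,dx,\qquad
\cA(w,q;\varphi,\lambda)=\int_\Omega(u_i\cdot\varphi+p_i\lambda)\,dx
\end{equation}
for all $(\varphi,\lambda)\in V\times Q$. Thus $(w,q)$ is the complex conjugate of the adjoint in \cite{RN}. In particular, $\dive u=0$ and $\dive w=-p_i$.

\subsection{Well-posedness and boundary regularity}

Poincar\'e's inequality holds in $V$, and $\dive:V\to Q$ is onto. By the usual saddle point theory, $\cA$ therefore defines an isomorphism from $V\times Q$ onto its dual. This is the argument of \cite[Section 2.2]{RN}, which needs only a Lipschitz boundary. Hence both problems in \eqref{eq:weak} are well posed.

We also use the Neumann problem with unit viscosity. A pair $(U,\pi)\in H^1(\Omega)^d\times L^2(\Omega)$ \emph{has sources} $(F,k,b)$ if
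\begin{equation}\label{eq:neumann}
\int_\Omega\big(DU:D\varphi-\pi\dive\varphi-\lambda\dive U\big)dx=\int_\Omega(F\cdot\varphi+k\lambda)\,dx+\int_\Sigma b\cdot\varphi\,d\sigma
\end{equation}
for all $(\varphi,\lambda)\in V\times Q$. For $F,k\in L^2(\Omega)$ and $b\in L^{4/3}(\Sigma)$ there is exactly one such pair in $V\times Q$, and it depends continuously on the sources. We denote its velocity by $\cN(F,k,b)$, and we abbreviate $\cN F=\cN(F,0,0)$. By \eqref{eq:weak},
\begin{equation}\label{eq:sources}
\begin{aligned}
(\alpha u,p)&\ \text{ has sources }\ (f,\,0,\,-iu_nn),\\
(\alpha u_i,p_i)&\ \text{ has sources }\ (0,\,0,\,-(u_r\cdot n)n),\\
(w,\beta q)&\ \text{ has sources }\ (\beta u_i,\,p_i,\,-i\beta w_nn).
\end{aligned}
\end{equation}

We quote two results. Here $v^*$ denotes the nontangential maximal function of $v$.
\begin{description}
\item[(K1)] Let $1<s<\infty$ and $\psi\in L^s(\Sigma)^d$. Let $v$ be the gradient of the harmonic or of the Stokes single layer potential of $\psi$, or the pressure of the latter. From either side of $\Sigma$, $v$ has nontangential limits a.e., and $\|v^*\|_{L^s(\Sigma)}\lesssim\|\psi\|_{L^s(\Sigma)}$. See \cite{CMM,FKV,MW}.
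\item[(K2)] There is $s\in(2,4]$, depending on $B$, with the following property. For each $b\in L^s(\Sigma)^d$ with $\int_\Sigma b\,d\sigma=0$, there is a solution of $-\Delta U+\nabla\pi=0$, $\dive U=0$ in $B$ such that
\[
\|(DU)^*\|_{L^s(\Sigma)}+\|\pi^*\|_{L^s(\Sigma)}\lesssim\|b\|_{L^s(\Sigma)},
\]
$DU$ and $\pi$ have nontangential limits a.e., and $\partial_nU-\pi n=b$. See \cite{FKV,MW}; the range of exponents is recalled in \cite[Remark 1.2]{GS}.
\end{description}
From now on $s$ is the exponent in (K2), and $s'\in[4/3,2)$ is its conjugate. Since $s>d-1$, the space $W^{1,s}(\Sigma)$ is an algebra and embeds compactly in $C(\Sigma)$.

Call $(U,\pi)$ \emph{regular} if, near $\Sigma$, it is the sum of two pairs of the following kinds. The first lies in $H^2(\R^d)^d\times H^1(\R^d)$. The second is smooth in $B$, and its velocity gradient and pressure have nontangential limits a.e. and maximal functions in $L^s(\Sigma)$.

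For a regular pair, $DU$ and $\pi$ have boundary values in $L^s(\Sigma)$. By the trace theorem and dominated convergence, in every chart
\begin{equation}\label{eq:traces}
(DU,\pi)(y,h(y)-t)\longrightarrow(DU,\pi)(y,h(y))\quad\text{in }L^2_{\rm loc}(\omega)\text{ as }t\downarrow0 .
\end{equation}
It follows that $U|_\Sigma\in W^{1,s}(\Sigma)^d$, and that its tangential derivatives are those given by the boundary values of $DU$.

Fix $\eta\in C_c^\infty(\R^d\setminus\overline A)$ with $\eta=1$ near $\Sigma$.

\begin{lemma}\label{lem:reg}
Let $(U,\pi)$ have sources $(F,k,b)$, with $F,k\in L^2(\Omega)$ and $b\in L^s(\Sigma)$. Suppose that either
\begin{enumerate}
\item[(a)] $\eta k\in H^1(\Omega)$, or
\item[(b)] $k$ is the pressure of a pair with sources $(0,0,b^0)$, where $b^0\in L^s(\Sigma)$.
\end{enumerate}
Then $(U,\pi)$ is regular, and $\partial_nU-\pi n=b$ a.e. on $\Sigma$. In case (a),
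\begin{equation}\label{eq:regest}
\|U\|_{W^{1,s}(\Sigma)}\lesssim\|U\|_{H^1(\Omega)}+\|\pi\|_{L^2(\Omega)}+\|F\|_{L^2(\Omega)}+\|\eta k\|_{H^1(\Omega)}+\|b\|_{L^s(\Sigma)} .
\end{equation}
\end{lemma}

The proof is in Appendix \ref{app:reg}. Case (b) is needed for the adjoint, whose divergence $-p_i$ need not belong to $H^1$. By \eqref{eq:sources} and the lemma, $(u,p)$ and $(w,q)$ are regular, and
\begin{equation}\label{eq:bc}
\alpha\partial_nu-pn=-iu_nn,\qquad\alpha\partial_nw-qn=-iw_nn\qquad\text{a.e. on }\Sigma .
\end{equation}

\section{Computation of the shape derivative}\label{sec:derivative}

\subsection{Lipschitz deformations}

Let $\Theta=\{\theta\in W^{1,\infty}(\R^d;\R^d):\theta|_\Gamma=0\}$. For small $\theta\in\Theta$, the map $T_\theta=\mathrm{id}+\theta$ is a bi-Lipschitz homeomorphism of $\R^d$. The image $\Omega_\theta=T_\theta(\Omega)$ is a Lipschitz domain bounded by $\Gamma$ and $T_\theta(\Sigma)$. We write $dJ(\Omega)$ for the derivative of $\theta\mapsto J(\Omega_\theta)$ at $0$.

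The restriction of $\theta$ to $\Sigma$ has a tangential Jacobian $D_\Sigma\theta\in L^\infty(\Sigma)$, normalized by $D_\Sigma\theta\,n=0$. Its trace is $\dive_\Sigma\theta$. The vector
\[
\nu(\theta)=\cof(I+D_\Sigma\theta)\,n
\]
is normal to $T_\theta(\Sigma)$, and its length is the tangential Jacobian determinant of $T_\theta$. It is unchanged if $D_\Sigma\theta$ is replaced by any matrix with the same restriction to the tangent plane. Its derivative at $0$ is
\begin{equation}\label{eq:nudot}
\dot\nu[\theta]=(\dive_\Sigma\theta)\,n-(D_\Sigma\theta)^\top n .
\end{equation}

\subsection{Some identities for anisotropic areas}

For $M\in\Sym_d$, $z\in\R^d\setminus\{0\}$ and $\xi\in\R^{d-1}$, set
\[
\Phi_M(z)=\frac{z\cdot Mz}{|z|},\qquad a_M(\xi)=\nabla_\xi\big[\Phi_M(-\xi,1)\big].
\]
Both are linear in $M$. The function $\Phi_M$ is homogeneous of degree one, and $\nabla\Phi_M(n)=2Mn-(n\cdot Mn)n$ for $|n|=1$. For a bounded field $M:\Sigma\to\Sym_d$ define
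\begin{equation}\label{eq:V}
\cV_M[\theta]=\int_\Sigma\nabla\Phi_M(n)\cdot\dot\nu[\theta]\,d\sigma=\int_\Sigma\big\{(n\cdot Mn)\dive_\Sigma\theta-2\,n\cdot D_\Sigma\theta\,Mn\big\}d\sigma .
\end{equation}
If $\theta$ is supported in a chart and $\vartheta(y)=\theta(y,h(y))$, then
\begin{equation}\label{eq:Vchart}
\cV_M[\theta]=\int_\omega\Big\{\Phi_M(N)\dive_y\vartheta'+\sum_{k<d}\big(a_M(\nabla h)\big)_k\,N\cdot\partial_k\vartheta\Big\}dy .
\end{equation}
Indeed, the matrix $E$ with columns $\partial_1\vartheta,\dots,\partial_{d-1}\vartheta,0$ agrees with $D_\Sigma\theta$ on the tangent plane. Hence $|N|\dot\nu=(\tr E)N-E^\top N$, and \eqref{eq:Vchart} follows from Euler's identity $\nabla\Phi_M(N)\cdot N=\Phi_M(N)$.

Next, $D^2\Phi_M(n)n=0$, and the restriction of the form $D^2\Phi_M(n)$ to $n^\perp$ is $2M-(n\cdot Mn)I$. Fix $\xi$, and put $N=(-\xi,1)$ and $n=N/|N|$. For $H\in\Sym_{d-1}$, bordered by zeros to a $d\times d$ matrix, let $\widehat H=(I-n\otimes n)H(I-n\otimes n)$. Then
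\begin{equation}\label{eq:hess}
Da_M(\xi):H=|N|^{-1}\big\{2M:\widehat H-(n\cdot Mn)\tr\widehat H\big\}.
\end{equation}
If $D^2h\in L^1_{\rm loc}$, the second fundamental form is $D_\Sigma n=-|N|^{-1}\widehat{D^2h}$. We write $\kappa=\tr D_\Sigma n$.

\subsection{Computation of the shape gradient}

From the state and the adjoint we form
\begin{equation}\label{eq:MG}
M=\Re(u\odot w),\qquad G_0=\tfrac12\big(|u_i|^2-p_i^2\big)+\Im\big(f\cdot w-\alpha Du:Dw\big).
\end{equation}
By Section \ref{sec:setting}, $M|_\Sigma\in W^{1,s}(\Sigma)$, all first derivatives of $M$ have boundary values in $L^s(\Sigma)$, and $G_0$ has boundary values in $L^1(\Sigma)$. We write $\partial_\theta M=(\theta\cdot\nabla)M$.

\begin{theorem}\label{thm:lip}
Let $\Omega$ be a Lipschitz domain and let the data be as in Section \ref{sec:setting}. Then $\theta\mapsto J(\Omega_\theta)$ is of class $C^1$ near $0$ in $\Theta$. For every $\theta\in\Theta$,
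\begin{equation}\label{eq:lip}
dJ(\Omega)[\theta]=\int_\Sigma\big\{G_0\theta_n-n\cdot(\partial_\theta M)n-(n\cdot Mn)\dive_\Sigma\theta+2\,n\cdot D_\Sigma\theta\,Mn\big\}d\sigma .
\end{equation}
\end{theorem}

We say that $dJ(\Omega)$ \emph{is a measure} if there is a finite vector measure $m$ on $\Sigma$ such that $dJ(\Omega)[\theta]=\int\theta\cdot dm$ for all $\theta\in C_c^\infty(\R^d\setminus\overline A)^d$. We say that it \emph{is integrable} if, in addition, $m$ is absolutely continuous with respect to $\sigma$. The Hadamard form \eqref{eq:hadamard} implies that $dJ(\Omega)$ is integrable.

\begin{theorem}\label{thm:suff}
In the setting of Theorem \ref{thm:lip}, the following hold.
\begin{enumerate}
\item[(i)] If $\Sigma$ is of class $BH$, then $dJ(\Omega)$ is a measure.
\item[(ii)] If $\Sigma$ is of class $W^{2,1}$, then \eqref{eq:hadamard} holds for all $\theta\in\Theta$, with
\begin{equation}\label{eq:density}
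g_\Sigma=G_0+p_i\,(u_r\cdot n)-\Re\big\{n\cdot Du\,w_\tau+n\cdot Dw\,u_\tau+2\,w\cdot(D_\Sigma n)u-\kappa u_nw_n\big\}.
\end{equation}
\end{enumerate}
\end{theorem}

We first derive a distributed expression by the standard transport argument.

\begin{lemma}\label{lem:dist}
The map $\theta\mapsto J(\Omega_\theta)$ is $C^1$ near $0$ in $\Theta$, and
\begin{equation}\label{eq:dist}
dJ(\Omega)[\theta]=\int_\Omega\big\{\mathbb T:D\theta+w_i\cdot Df\,\theta\big\}dx-\cV_M[\theta],
\end{equation}
where $\mathbb T=G_0I+\Im\big\{Du^\top(\alpha Dw-qI)+Dw^\top(\alpha Du-pI)\big\}$.
\end{lemma}

\begin{proof}
Let $(u^\theta,p^\theta)$ be the state on $\Omega_\theta$, composed with $T_\theta$. Put $C_\theta=(I+D\theta)^{-1}$ and $j_\theta=\det(I+D\theta)$. Then $u^\theta|_\Gamma=g$, and for all $(\varphi,\lambda)\in V\times Q$,
\begin{multline*}
\int_\Omega\big\{\alpha(Du^\theta C_\theta):(D\varphi\,C_\theta)-p^\theta\tr(D\varphi\,C_\theta)-\lambda\tr(Du^\theta C_\theta)\big\}j_\theta\,dx\\
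+i\int_\Sigma\frac{(u^\theta\cdot\nu(\theta))(\varphi\cdot\nu(\theta))}{|\nu(\theta)|}\,d\sigma=\int_\Omega(f\circ T_\theta)\cdot\varphi\,j_\theta\,dx .
\end{multline*}
The coefficients on the left are smooth functions of $\theta$ with values in $L^\infty(\Omega)$ or $L^\infty(\Sigma)$. At $\theta=0$ the form is $\cA$, which is invertible. Since $f\in H^1$, the map $\theta\mapsto f\circ T_\theta\in L^2$ is $C^1$, with derivative $Df\,\theta$ at $0$ \cite[Section 5.3]{HP}. Hence $\theta\mapsto(u^\theta,p^\theta)\in H^1\times L^2$ is $C^1$, and so is
\[
J(\Omega_\theta)=\frac12\int_\Omega\big(|u_i^\theta|^2+(p_i^\theta)^2\big)j_\theta\,dx .
\]

Let $(\dot u,\dot p)\in V\times Q$ be the derivative at $0$ in the direction $\theta$. By the adjoint equation and the symmetry of $\cA$,
\[
dJ(\Omega)[\theta]=\frac12\int_\Omega(|u_i|^2+p_i^2)\dive\theta\,dx+\Im\,\cA(\dot u,\dot p;w,q).
\]
Differentiating the transported equation with $(\varphi,\lambda)=(w,q)$ and using $\dive u=0$, we get
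\begin{align*}
\cA(\dot u,\dot p;w,q)={}&\int_\Omega\big\{w\cdot Df\,\theta+(f\cdot w-\alpha Du:Dw+p\dive w)\dive\theta\big\}dx\\
&+\int_\Omega\big\{(\alpha Dw-qI):(Du\,D\theta)+(\alpha Du-pI):(Dw\,D\theta)\big\}dx\\
&-i\int_\Sigma(w_nu+u_nw-u_nw_nn)\cdot\dot\nu[\theta]\,d\sigma .
\end{align*}
The imaginary part of the last line is $-\cV_M[\theta]$, and $\Im(p\dive w)=-p_i^2$. This gives \eqref{eq:dist}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
Suppose first that $\theta\in\Theta$ vanishes on $\Sigma$. For small $t$, the homeomorphisms $T_{t\theta}$ fix $\partial\Omega$ pointwise, so a path $t\mapsto T_{t\theta}(x)$ that starts off $\partial\Omega$ never meets it. Thus $\Omega_{t\theta}=\Omega$, and both sides of \eqref{eq:lip} vanish. By a partition of unity, it remains to treat a field $\theta$ supported in a chart.

Let $\zeta_\varepsilon=(1-|h(y)-x_d|/\varepsilon)_+$. The field $\theta-\zeta_\varepsilon\theta$ vanishes on $\Sigma$, so $dJ(\Omega)[\theta]=dJ(\Omega)[\zeta_\varepsilon\theta]$ and $\cV_M[\theta]=\cV_M[\zeta_\varepsilon\theta]$. In the layer $h-\varepsilon<x_d<h$ we have
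\[
D(\zeta_\varepsilon\theta)=\zeta_\varepsilon D\theta+\varepsilon^{-1}\theta\otimes N .
\]
In \eqref{eq:dist}, the terms with the factor $\zeta_\varepsilon$ tend to zero by dominated convergence. Therefore
\[
dJ(\Omega)[\theta]+\cV_M[\theta]=\lim_{\varepsilon\to0}\frac1\varepsilon\int_0^\varepsilon\!\!\int_\omega(\mathbb T^\top\theta)(y,h(y)-t)\cdot N\,dy\,dt=\int_\Sigma\theta\cdot\mathbb Tn\,d\sigma .
\]
The last step uses \eqref{eq:traces} for $(u,p)$ and $(w,q)$, and the same convergence for the $H^1$ functions $f$, $u$ and $w$. Finally, \eqref{eq:bc} gives
\[
\theta\cdot\mathbb Tn=G_0\theta_n-\Re\{w_n\,n\cdot Du\,\theta+u_n\,n\cdot Dw\,\theta\}=G_0\theta_n-n\cdot(\partial_\theta M)n .
\]
Together with \eqref{eq:V}, this is \eqref{eq:lip}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:suff}]
We may again suppose that $\theta$ is supported in a chart. There \eqref{eq:lip} reads
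\begin{equation}\label{eq:lipchart}
dJ(\Omega)[\theta]=\int_\omega\big\{G_0\,N\cdot\vartheta-\Phi_{\partial_\theta M}(N)\big\}dy-\cV_M[\theta].
\end{equation}
If $\nabla h\in BV_{\rm loc}$, the coefficients in \eqref{eq:Vchart} are sums of products of bounded $BV_{\rm loc}$ functions. They are therefore in $BV_{\rm loc}$, and integration by parts proves (i).

If $\nabla h\in W^{1,1}_{\rm loc}$, the same coefficients are in $W^{1,1}_{\rm loc}$. Write $a=a_M(\nabla h)$. Then
\begin{gather*}
\vartheta'\cdot\nabla_y[\Phi_M(N)]=\Phi_{\vartheta'\cdot\nabla_yM}(N)+a\cdot D^2h\,\vartheta',\\
\sum_{k<d}\partial_k(a_kN)\cdot\vartheta=(\dive_ya)\,N\cdot\vartheta-a\cdot D^2h\,\vartheta' .
\end{gather*}
Integrating by parts in \eqref{eq:Vchart}, we obtain
\[
\cV_M[\theta]=-\int_\omega\big\{\Phi_{\vartheta'\cdot\nabla_yM}(N)+(\dive_ya)\,N\cdot\vartheta\big\}dy .
\]
Since $\partial_{y_k}M=\partial_kM+\partial_kh\,\partial_dM$, we have $\partial_\theta M-\vartheta'\cdot\nabla_yM=(N\cdot\vartheta)\,\partial_dM$. Also $N\cdot\vartheta\,dy=\theta_n\,d\sigma$. Thus \eqref{eq:lipchart} has the form \eqref{eq:hadamard}, with the locally integrable density $G_0-\Phi_{\partial_dM}(N)+\dive_ya$. By the chain rule, Euler's identity and \eqref{eq:hess},
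\begin{align*}
\dive_ya-\Phi_{\partial_dM}(N)&=-\sum_{k\le d}\big(\nabla\Phi_{\partial_kM}(n)\big)_k+Da_M(\nabla h):D^2h\\
&=-2\,n\cdot\dive M+n\cdot(\partial_nM)n-2M:D_\Sigma n+\kappa\,n\cdot Mn .
\end{align*}
Finally, $\dive u=0$ and $\dive w=-p_i$ give
\[
2\,n\cdot\dive M-n\cdot(\partial_nM)n=\Re\{n\cdot Du\,w_\tau+n\cdot Dw\,u_\tau\}-p_i\,(u_r\cdot n).
\]
This proves \eqref{eq:density}.
\end{proof}

\begin{remark}
For $C^{1,1}$ domains and fields, \eqref{eq:density} represents the derivative computed in \cite[Proposition 3.6]{RN}. The expression given there contains tangential derivatives of $\theta_n$, of $p$ and of $D_\Sigma u$. None of these occurs in \eqref{eq:density}.
\end{remark}

\section{Necessity of the regularity assumptions}\label{sec:necessity}

Both parts of Theorem \ref{thm:suff} have a converse.

\begin{theorem}\label{thm:nec}
Let $\Omega$ be a Lipschitz domain as in Section \ref{sec:setting}, let $g=0$, and let $\alpha_1\ne\alpha_2$ be positive.
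\begin{enumerate}
\item[(i)] If $dJ(\Omega)$ is a measure for all $\alpha\in\{\alpha_1,\alpha_2\}$ and $f\in C_c^\infty(\Omega;\R^d)$, then $\Sigma$ is of class $BH$.
\item[(ii)] If $dJ(\Omega)$ is integrable for all these data, then $\Sigma$ is of class $W^{2,1}$.
\end{enumerate}
In particular, the Hadamard form \eqref{eq:hadamard} holds for all data if and only if $\Sigma$ is of class $W^{2,1}$.
\end{theorem}

Some quantifier over the data is needed, since $dJ(\Omega)=0$ whenever $\Omega$ solves \eqref{eq:FSP}.

We prove the two parts together. Let $\fX$ denote the Radon measures on $\omega$ in case (i), and $L^1_{\rm loc}(\omega)$ in case (ii). Let $\rho_\varepsilon$ be a standard mollifier on $\R^{d-1}$, and put $h_\varepsilon=h*\rho_\varepsilon$.

\subsection{Two lemmas on Lipschitz graphs}

\begin{lemma}\label{lem:graph}
Let $h$ be Lipschitz on $\omega$. If $\mu_M:=\dive a_M(\nabla h)$ belongs to $\fX$ for every constant $M\in\Sym_d$, then the entries of $D^2h$ belong to $\fX$.
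\end{lemma}

\begin{proof}
\textit{Step 1: half a derivative of $\nabla h$.} The map $a_I(\xi)=\xi/\sqrt{1+|\xi|^2}$ is Lipschitz, and strongly monotone on bounded sets. Write $\delta_zv=v(\cdot+z)-v$ and let $\zeta\in C_c^\infty(\omega)$. For small $z$, we test $\dive\delta_z[a_I(\nabla h)]=\delta_z\mu_I$ with the Lipschitz function $\zeta^2\delta_zh$. Using $|\delta_zh|\lesssim|z|$ and Young's inequality, we get
\[
\int\zeta^2|\delta_z\nabla h|^2dy\lesssim|z|\,|\delta_z\mu_I|(\supp\zeta)+|z|^2 .
\]
The total variation on the right is bounded in case (i) and tends to zero in case (ii). So, for $\omega'\Subset\omega$,
\begin{equation}\label{eq:half}
\|\delta_z\nabla h\|_{L^2(\omega')}^2=O(|z|)\ \text{ in case (i)},\qquad\|\delta_z\nabla h\|_{L^2(\omega')}^2=o(|z|)\ \text{ in case (ii)}.
\end{equation}

\textit{Step 2: the commutator.} We have
\[
\mu_M*\rho_\varepsilon(y)=\int\nabla\rho_\varepsilon(z)\cdot a_M(\nabla h(y-z))\,dz .
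\]
Expand $a_M$ to first order about $\nabla h(y)$. Since $\int\nabla\rho_\varepsilon=0$, we obtain
\begin{equation}\label{eq:comm}
\mu_M*\rho_\varepsilon=Da_M(\nabla h):D^2h_\varepsilon+E_{M,\varepsilon},\qquad|E_{M,\varepsilon}|\lesssim\int|\nabla\rho_\varepsilon(z)|\,|\delta_{-z}\nabla h|^2dz .
\end{equation}
By \eqref{eq:half}, the error $E_{M,\varepsilon}$ is bounded in $L^1(\omega')$ in case (i), and tends to zero there in case (ii).

\textit{Step 3: pointwise inversion.} Let $(M_j)$ be a basis of $\Sym_d$. For each $\xi$, the map $H\mapsto(Da_{M_j}(\xi):H)_j$ is injective on $\Sym_{d-1}$. Indeed, if $H$ is in its kernel, then \eqref{eq:hess} with $M=\widehat H$ gives $\widehat H=0$. Evaluating $\widehat H$ on the tangent vectors $e_k+\xi_ke_d$ then gives $H=0$.

This map therefore has a left inverse that is continuous in $\xi$. By \eqref{eq:comm}, there are bounded matrix fields $B_j$, independent of $\varepsilon$, such that
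\[
D^2h_\varepsilon=\sum_jB_j\,\big(\mu_{M_j}*\rho_\varepsilon-E_{M_j,\varepsilon}\big).
\]
The right side is bounded in $L^1(\omega')$ in case (i), and converges in $L^1(\omega')$ in case (ii).
\end{proof}

The next lemma rests on a commutator bound familiar from \cite{DL}.

\begin{lemma}\label{lem:tangent}
Let $h$ be Lipschitz, let $X\in W^{1,s}_{\rm loc}(\omega;\R^d)$ satisfy $X\cdot N=0$ a.e., and let $e\in\R^d$. Then $\dive a_{X\odot e}(\nabla h)\in L^s_{\rm loc}(\omega)$.
\end{lemma}

\begin{proof}
We have $\Phi_{X\odot e}(z)=(X\cdot z)(e\cdot z)/|z|$. Since $X\cdot N=0$,
\[
a_{X\odot e}(\nabla h)=-\ell(\nabla h)\,X',\qquad\ell(\xi):=\frac{e\cdot(-\xi,1)}{\sqrt{1+|\xi|^2}} .
\]
The tangency condition also reads $X'\cdot\nabla h=X_d$. Hence
\[
X'\cdot\nabla\partial_kh_\varepsilon(y)=\partial_kX_d*\rho_\varepsilon(y)+\int\partial_k\rho_\varepsilon(z)\,\big(X'(y)-X'(y-z)\big)\cdot\nabla h(y-z)\,dz .
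\]
The right side is bounded in $L^s_{\rm loc}$, because $\nabla h$ is bounded and $\|\delta_zX\|_{L^s(\omega')}\lesssim|z|$. By the chain rule, $\dive(\ell(\nabla h_\varepsilon)X')$ is bounded in $L^s_{\rm loc}$. Letting $\varepsilon\to0$ proves the claim.
\end{proof}

\subsection{The matrices generated by the data}

In this subsection $g=0$, and a point $x_0\in\Sigma$ is fixed. Function spaces are real, and operators are extended to complex functions by linearity.

\begin{proposition}\label{prop:span}
Let $\alpha_1\ne\alpha_2$. The following two families together span $\Sym_d$:
\begin{enumerate}
\item[(a)] the matrices $M(x_0)$ of \eqref{eq:MG}, for $\alpha\in\{\alpha_1,\alpha_2\}$ and $f\in C_c^\infty(\Omega)^d$;
\item[(b)] the matrices $X(x_0)\odot e$, where $e\in\R^d$ and $X\in W^{1,s}(\Sigma)^d$ satisfies $X\cdot n=0$ a.e.
\end{enumerate}
\end{proposition}

To prepare the proof, we express $u$ and $w$ through real operators. For $\chi\in L^{4/3}(\Sigma)$, let $(P\chi,\Pi\chi)\in V\times Q$ be the pair with sources $(0,0,\chi n)$. Set
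\[
Y\chi=\cN(0,\Pi\chi,0),\quad Z\chi=\cN(P\chi),\quad\Lambda\chi=P\chi\cdot n,\quad K\chi=(Y\chi+\beta^2Z\chi)\cdot n .
\]
The operators $\Lambda$ and $K$ are bounded from $L^{4/3}(\Sigma)$ to $L^4(\Sigma)$, and compact on $L^2(\Sigma)$. By Lemma \ref{lem:reg} and the closed graph theorem, the traces of $P$, $Y$ and $Z$ are bounded from $L^s(\Sigma)$ to $C(\Sigma)^d$. The symmetry of the left side of \eqref{eq:neumann} gives
\begin{equation}\label{eq:recip}
\begin{gathered}
\langle\cN F\cdot n,\chi\rangle=\int_\Omega F\cdot P\chi\,dx,\qquad\langle\Lambda\chi,\tilde\chi\rangle=\int_\Omega DP\chi:DP\tilde\chi\,dx,\\
\langle K\chi,\tilde\chi\rangle=\int_\Omega\big(\Pi\chi\,\Pi\tilde\chi+\beta^2P\chi\cdot P\tilde\chi\big)dx .
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{eq:kernel}
P\chi=0\quad\Longleftrightarrow\quad\chi\text{ is constant}.
\end{equation}
Indeed, $(P1,\Pi1)=(0,-1)$. Conversely, if $P\chi=0$, then $\Pi\chi$ is constant, and \eqref{eq:neumann} gives $\chi=-\Pi\chi$.

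The operator $R=(1+\beta^2\Lambda^2)^{-1}$ is self-adjoint and positive on $L^2(\Sigma)$. By the identity $R=1-\beta^2\Lambda R\Lambda$, it is an automorphism of $L^m(\Sigma)$ for $4/3\le m\le4$. It fixes constants and maps $L^m_0$ onto itself.

\begin{lemma}\label{lem:rep}
Let $U=\cN f$ and $\chi=RU_n$. Then $\chi\in L^s_0$, and
\begin{equation}\label{eq:rep}
\begin{aligned}
u_r&=\beta U-\beta^3P\Lambda\chi,&\qquad u_i&=-\beta^2P\chi,\\
w_r&=-\beta(Y\chi+\beta^2Z\chi)+\beta^3P\Lambda RK\chi,&w_i&=\beta^2PRK\chi .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The field $U$ is solenoidal and vanishes on $\Gamma$, so $U_n\in L^s_0$. Put $\phi=-iu_n$. By \eqref{eq:sources}, $\alpha u=U+P\phi$ and $p_i=\Pi\phi_i$. Taking normal traces gives $(1+i\beta\Lambda)\phi=-i\beta U_n$. Since $(1+i\beta\Lambda)^{-1}=(1-i\beta\Lambda)R$, we find $\phi=-i\beta\chi-\beta^2\Lambda\chi$. This yields the first line of \eqref{eq:rep}, and also $p_i=-\beta\Pi\chi$.

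Now put $\tilde\phi=-i\beta w_n$. By \eqref{eq:sources}, $w=-\beta(Y\chi+\beta^2Z\chi)+P\tilde\phi$. Hence $(1+i\beta\Lambda)\tilde\phi=i\beta^2K\chi$, that is, $\tilde\phi=i\beta^2RK\chi+\beta^3\Lambda RK\chi$.
\end{proof}

The value $U(x_0)$ and the function $U_n$ can be varied independently, in the following sense. The proof is in Appendix \ref{app:dense}.

\begin{lemma}\label{lem:dense}
The pairs $(U(x_0),U_n)$, with $U=\cN f$ and $f\in C_c^\infty(\Omega)^d$, are dense in $\R^d\times L^s_0$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:span}]
Let $S\in\Sym_d$ be orthogonal to both families. We show in three steps that $S=0$.

\textit{Step 1: separating real and imaginary parts.} Fix $\alpha\in\{\alpha_1,\alpha_2\}$. Orthogonality to family (a) means that
\[
u_r(x_0)\cdot Sw_r(x_0)-u_i(x_0)\cdot Sw_i(x_0)=0 .
\]
By \eqref{eq:rep}, the left side is a continuous function of $(U(x_0),\chi)\in\R^d\times L^s_0$. By Lemma \ref{lem:dense}, this function vanishes identically. The variable $U(x_0)$ appears only in $u_r$. Therefore, for all $\chi\in L^s_0$ and with $w_r$ given by \eqref{eq:rep},
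\begin{equation}\label{eq:split}
Sw_r(x_0)=0,\qquad(P\chi)(x_0)\cdot S\,(PRK\chi)(x_0)=0 .
\end{equation}

\textit{Step 2: a spectral argument.} Consider the continuous symmetric bilinear form
\[
\mathfrak s(\chi,\tilde\chi)=(P\chi)(x_0)\cdot S\,(P\tilde\chi)(x_0)\qquad\text{on }L^s_0 .
\]
We claim that $\mathfrak s=0$. Let $K_0\chi$ be $K\chi$ minus its mean. Since $PR1=0$, the second identity in \eqref{eq:split} reads $\mathfrak s(\chi,RK_0\chi)=0$.

By \eqref{eq:recip} and \eqref{eq:kernel}, $K_0$ is compact, self-adjoint, nonnegative and injective on $L^2_0$. So is $R^{1/2}K_0R^{1/2}$. Applying $R^{1/2}$ to an orthonormal eigenbasis of the latter operator, we obtain functions $\chi_j$, with dense span in $L^2_0$, such that
\[
RK_0\chi_j=\lambda_j\chi_j,\qquad\lambda_j>0 .
\]
This equation shows that $\chi_j\in L^4_0\subset L^s_0$. Polarizing $\mathfrak s(\chi,RK_0\chi)=0$ gives $(\lambda_j+\lambda_k)\,\mathfrak s(\chi_j,\chi_k)=0$. Hence $\mathfrak s$ vanishes on the span of the $\chi_j$.

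This span is also dense in $L^s_0$. Indeed, let $\gamma\in L^{s'}_0$ annihilate it. Then $\langle R\gamma,K\chi_j\rangle=\lambda_j\langle\gamma,\chi_j\rangle=0$ for all $j$. The span is dense in $L^{s'}_0$, and $K:L^{s'}\to L^s$ is bounded, so $\langle R\gamma,KR\gamma\rangle=0$. By \eqref{eq:recip} and \eqref{eq:kernel}, $\gamma=0$. This proves the claim.

\textit{Step 3: tangent fields in the missing directions.} Let $L\subset\R^d$ be the span of all vectors $(P\chi)(x_0)$ and $w_r(x_0)$, for $\chi\in L^s_0$ and both viscosities. By Steps 1 and 2, the bilinear form of $S$ vanishes on $L\times L$.

Since $\Lambda RK\chi\in L^s_0$, formula \eqref{eq:rep} shows that $(Y\chi+\beta^2Z\chi)(x_0)\in L$ for two different values of $\beta^2$. The operators $Y$ and $Z$ do not depend on $\beta$. Hence
\begin{equation}\label{eq:ZL}
(Z\chi)(x_0)\in L\qquad\text{for all }\chi\in L^s_0 .
\end{equation}

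Let $c\in L^\perp$. By \eqref{eq:regest} and the Riesz theorem, there is $G_c\in L^2(\Omega)^d$, linear in $c$, such that
\[
c\cdot(\cN F)(x_0)=\int_\Omega G_c\cdot F\,dx\qquad\text{for all }F\in L^2(\Omega)^d .
\]
By Lemma \ref{lem:dense}, $G_c\neq0$ if $c\neq0$. Put $X_c=\cN G_c$. Its trace lies in $W^{1,s}(\Sigma)^d$, and $X_c\cdot n\in L^s_0$. For every $\chi\in L^s_0$, \eqref{eq:recip} and \eqref{eq:ZL} give
\[
\langle X_c\cdot n,\chi\rangle=\int_\Omega G_c\cdot P\chi\,dx=c\cdot(Z\chi)(x_0)=0 .
\]
Thus $X_c\cdot n=0$. Orthogonality to family (b) now gives $SX_c(x_0)=0$.

Finally, $c\cdot X_c(x_0)=\|G_c\|_{L^2(\Omega)}^2$. So $X_c(x_0)\in L$ only if $c=0$, and counting dimensions we get
\[
\R^d=L\oplus\{X_c(x_0):c\in L^\perp\}.
\]
The form of $S$ vanishes on $L\times L$, and the second summand lies in $\ker S$. Hence $S=0$.
\end{proof}

\subsection{Proof of necessity and some consequences}

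\begin{proof}[Proof of Theorem \ref{thm:nec}]
Fix $x_0\in\Sigma$ and a chart around it. Call a field $M\in W^{1,s}_{\rm loc}(\omega;\Sym_d)$ \emph{admissible} if $\dive a_M(\nabla h)\in\fX$. Sums of admissible fields are admissible. So is $\zeta M$, for admissible $M$ and $\zeta\in W^{1,s}_{\rm loc}(\omega)\subset C(\omega)$, because
\[
\dive a_{\zeta M}(\nabla h)=\zeta\dive a_M(\nabla h)+\nabla\zeta\cdot a_M(\nabla h).
\]
This product rule follows by mollifying $\zeta$.

Let $M$ be given by \eqref{eq:MG} for data as in the theorem. For $\zeta\in C_c^\infty(\omega)$, take a smooth $\theta$, supported in the chart, that equals $\zeta(y)e_d$ on $\Sigma$. By \eqref{eq:lipchart} and \eqref{eq:Vchart},
\[
\int_\omega a_M(\nabla h)\cdot\nabla\zeta\,dy=\int_\omega\big\{G_0-\Phi_{\partial_dM}(N)\big\}\zeta\,dy-dJ(\Omega)[\theta].
\]
The expression in braces is integrable, so the hypothesis makes $M$ admissible. By Lemma \ref{lem:tangent}, the fields $X\odot e$ in Proposition \ref{prop:span}(b) are admissible too.

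By that proposition, there are admissible fields $M_j$ whose values at $x_0$ form a basis of $\Sym_d$. They are continuous, so after shrinking $\omega$ they form a basis at every point. By Cramer's rule, every constant matrix in $\Sym_d$ equals $\sum_j\zeta_jM_j$ with $\zeta_j\in W^{1,s}_{\rm loc}(\omega)$. It is therefore admissible, and Lemma \ref{lem:graph} gives $D^2h\in\fX$. Since $x_0$ was arbitrary, (i) and (ii) follow. The last assertion combines (ii) with Theorem \ref{thm:suff}.
\end{proof}

When the regularity is missing, the failure is not confined to special forces.

\begin{corollary}\label{cor:generic}
Suppose that the Lipschitz boundary $\Sigma$ is not of class $W^{2,1}$. For every $\alpha>0$, with at most one exception, there is $f_0\in C_c^\infty(\Omega;\R^d)$ with the following property. For any $f$ and $g$, the derivative $dJ(\Omega)$ for the data $(\alpha,f+tf_0,g)$ is integrable for at most two values of $t\in\R$. The same holds with ``$BH$'' and ``a measure'' in place of ``$W^{2,1}$'' and ``integrable''.
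\end{corollary}

\begin{proof}
By Theorem \ref{thm:nec}, for all $\alpha$ but at most one there is $f_0$ such that the derivative for $(\alpha,f_0,0)$ is not integrable. The right side of \eqref{eq:lip} is a real quadratic form in $(f,g)$. The derivative for $(\alpha,f+tf_0,g)$ is thus a quadratic polynomial in $t$, whose leading coefficient is the derivative for $(\alpha,f_0,0)$. That coefficient is a linear combination of the values at any three distinct points, so three such values cannot all be integrable. The argument for measures is the same.
\end{proof}

The descent method of \cite[Section 4.1]{RN} uses the Sobolev gradient, that is, the Riesz representative of $dJ(\Omega)$ in $H^1(\Omega)^d$. The next statement concerns this continuous problem, not its finite element discretization.

\begin{corollary}\label{cor:poly}
Let $B$ be a Lipschitz polygon or polyhedron. Then $dJ(\Omega)$ is a measure for all data. For every $\alpha>0$, with at most one exception, there is $f_0\in C_c^\infty(\Omega;\R^d)$ with the following property. For any $f$ and $g$, and for all but at most two values of $t$, the derivative for $(\alpha,f+tf_0,g)$ is unbounded with respect to $\|\theta\|_{H^1(\Omega)}$.
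\end{corollary}

\begin{proof}
In charts, $\nabla h$ is piecewise constant, and it has a jump somewhere. So $\Sigma$ is of class $BH$ but not $W^{2,1}$. Take $f_0$ and $t$ from Corollary \ref{cor:generic}, so that $dJ(\Omega)$ is a measure $m$ which is not absolutely continuous.

Let $E$ be the set of corners ($d=2$) or the union of the closed edges ($d=3$). The proof of Theorem \ref{thm:suff}(ii) is local, so $m$ is absolutely continuous on $\Sigma\setminus E$. Hence $\int_E\theta\cdot dm\ne0$ for some $\theta\in C_c^\infty(\R^d\setminus\overline A)^d$. The set $E$ has zero $H^1$ capacity. So there are smooth functions $0\le\zeta_j\le1$, equal to $1$ on $E$, with supports shrinking to $E$ and $\|\zeta_j\|_{H^1}\to0$. Then $\zeta_j\theta\to0$ in $H^1$, while $dJ(\Omega)[\zeta_j\theta]\to\int_E\theta\cdot dm\neq0$.
\end{proof}

\begin{remark}
The class $W^{2,1}$ is not described by H\"older continuity of the normal. In three dimensions it allows conical points, such as $h(y)=|y|$. On the other hand, take a planar boundary that is locally given by $h'(y)=\sum_{j\ge0}2^{-j}\cos(2^jy)$. This graph is $C^{1,\gamma}$ for every $\gamma<1$. It is not $BH$, since $h'$ is nowhere differentiable. Every convex $B$ has a boundary of class $BH$.
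\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}

In two and three dimensions, a Lipschitz boundary suffices for the Fr\'echet differentiability of the CCBM functional and for a boundary expression of its derivative. Among Lipschitz free boundaries, the Hadamard form holds for all data exactly in the class $W^{2,1}$. The derivative is a measure for all data exactly in the class $BH$.

Two questions are left open. The second viscosity enters only in \eqref{eq:ZL}, and we do not know whether the exceptional viscosity in Corollary \ref{cor:generic} can occur. Also, the proof of necessity uses the continuity of $u$ and $w$ on $\Sigma$, which (K2) does not provide for $d\ge4$.

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\subsection{Proof of Lemma \ref{lem:reg}}\label{app:reg}

\begin{proof}
\textit{Case (a).} Extend $(\eta U,\eta\pi)$ by zero to $B$. This pair satisfies \eqref{eq:neumann} on $B$, for all test functions in $H^1(B)^d\times L^2(B)$. Its traction is again $b$, and its volume sources are
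\[
\tilde F=\eta F-2DU\,\nabla\eta-U\Delta\eta+\pi\nabla\eta\in L^2(B)^d,\qquad\tilde k=\eta k-U\cdot\nabla\eta\in H^1(B).
\]
Extend $\tilde F$ and $\tilde k$ boundedly to compactly supported elements of $L^2(\R^d)^d$ and $H^1(\R^d)$. Let $\phi$ be the Newtonian potential with $-\Delta\phi=\tilde k$. Let $(U_0,\pi_0)$ be the sum of $(\nabla\phi,-\tilde k)$ and the Stokes volume potential of $\tilde F$. Then $(U_0,\pi_0)\in H^2_{\rm loc}\times H^1_{\rm loc}$, and
\[
-\Delta U_0+\nabla\pi_0=\tilde F,\qquad-\dive U_0=\tilde k .
\]
Its traction on $\Sigma$ lies in $L^4(\Sigma)\subset L^s(\Sigma)$.

The difference $(\eta U-U_0,\eta\pi-\pi_0)$ is thus a weak solution of the homogeneous Stokes system in $B$, with traction $b-(\partial_nU_0-\pi_0n)\in L^s(\Sigma)^d$. Testing with constants shows that this traction has zero mean. Let $(U_1,\pi_1)$ be the corresponding solution from (K2). By its maximal function bounds, it belongs to $H^1(B)^d\times L^2(B)$ and satisfies Green's formula. So it is a weak solution with the same traction. By the energy identity, the two weak solutions differ only by a constant velocity.

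Since $\eta=1$ near $\Sigma$, this proves regularity and the boundary condition. The bounds at each step give \eqref{eq:regest}.

\textit{Case (b).} Let $(U^0,k)$ have sources $(0,0,b^0)$. It is regular by case (a). For $\zeta\in C_c^\infty(\R^d\setminus\overline A)$, test its equation with $\varphi=\nabla\zeta$. Since $\dive U^0=0$, we have $DU^0:D^2\zeta=\dive(DU^0\nabla\zeta)$. The divergence theorem applies by \eqref{eq:traces}, and gives
\[
\int_\Omega k\,\Delta\zeta\,dx=\int_\Sigma\psi\cdot\nabla\zeta\,d\sigma,\qquad\psi:=(DU^0)^\top n-b^0\in L^s(\Sigma)^d .
\]
Let $W\in H^1_{\rm loc}(\R^d)^d$ be the harmonic single layer potential with $-\Delta W=\psi\,d\sigma$. The last identity says that $1_\Omega k-\dive W$ is harmonic in $\R^d\setminus\overline A$. Hence $\eta(k-\dive W)\in H^1(\Omega)$.

By (K1), the pair $(W,0)$ is regular. The pair $(U+W,\pi)$ has sources $(F,\,k-\dive W,\,b+\partial_nW)$, where $\partial_nW$ is taken from inside $B$. Case (a) applies to this pair, and subtracting $(W,0)$ finishes the proof.
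\end{proof}

\subsection{Proof of Lemma \ref{lem:dense}}\label{app:dense}

\begin{proof}
Let $(c,\gamma)\in\R^d\times L^{s'}_0$ satisfy
\begin{equation}\label{eq:annih}
c\cdot U(x_0)+\langle\gamma,U_n\rangle=0
\end{equation}
for all $U=\cN f$ with $f\in C_c^\infty(\Omega)^d$. By the Hahn--Banach theorem, it suffices to show that $c=0$ and $\gamma=0$. By \eqref{eq:regest}, the identity \eqref{eq:annih} extends to $U=\cN F$ for all $F\in L^2(\Omega)^d$.

\textit{Step 1: surface forces.} We show that \eqref{eq:annih} holds for $U=\cN(0,0,b)$, $b\in L^s(\Sigma)^d$. By linearity we may suppose that $b$ has compact support in a chart. Translate the measure $b\,d\sigma$ by $-te_d$ and mollify it at scale $\epsilon t$. Here $\epsilon>0$ is fixed, and small in terms of the Lipschitz constant of $h$. For small $t$, the result is a function $f_t\in C_c^\infty(\Omega)^d$, supported where $\eta=1$. By the trace theorem and the continuity of translations in $H^1(\R^d)$, we have $f_t\to b\,d\sigma$ weakly in the dual of $V$.

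Let $(U_t,\pi_t)$ be the Stokes volume potential of $f_t$. Its value at $x$ is an average of the Stokes single layer potential of $b$ over the points $x+te_d-z$, $|z|\le\epsilon t$. For $x\in\Sigma$ near $\supp b$, these points lie in an exterior nontangential region at $x$. Away from $\supp b$, the single layer potential is smooth. By (K1), $DU_t$ and $\pi_t$ are therefore bounded in $L^s(\Sigma)$, and $U_t$ is bounded in $W^{1,s}(\Sigma)$.

Subtract $\eta(U_t,\pi_t)$ from the pair in $V\times Q$ with sources $(f_t,0,0)$. The difference lies in $V\times Q$. Its traction $-(\partial_nU_t-\pi_tn)$ is bounded in $L^s(\Sigma)$. Its volume sources are supported in $\supp\nabla\eta$, and are bounded together with their derivatives. By well-posedness and \eqref{eq:regest}, its velocity is bounded in $W^{1,s}(\Sigma)$. Hence so is $\cN f_t$.

We also have $\cN f_t\to\cN(0,0,b)$ weakly in $V$. By the compact embedding of $W^{1,s}(\Sigma)$ in $C(\Sigma)$, the convergence is uniform on $\Sigma$. So \eqref{eq:annih} passes to the limit.

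\textit{Step 2: conclusion.} Every smooth solenoidal field $X$ that vanishes near $\overline A$ equals $\cN(-\Delta X,0,\partial_nX)$. It therefore satisfies \eqref{eq:annih}. Take $X(x)=X_1((x-x_0)/\varepsilon)$, where $X_1\in C_c^\infty(\R^d)^d$ is solenoidal and $X_1(0)=c$. Letting $\varepsilon\to0$ gives $|c|^2=0$.

Now \eqref{eq:annih} and \eqref{eq:recip} give $\int_\Omega F\cdot P\gamma\,dx=0$ for all $F\in L^2(\Omega)^d$. Thus $P\gamma=0$, and $\gamma=0$ by \eqref{eq:kernel}.
\end{proof}

\end{document}
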